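# Zonoids and the cost of adaptive random search for convex minima, with statistical implications

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a geometric condition for a convex function on an infinite dimensional set to be minimized from a moderate number of its values. Let $B$ be a real Banach space with closed unit ball $U$. Let $\Theta\subset U$ be nonempty, convex and totally bounded, and let $e^{H(\varepsilon)}$ be the least number of closed $\varepsilon$-balls, centred in $\Theta$, that cover $\Theta$. An unknown convex 1-Lipschitz function $D$ on $B$ is to be minimized over $\Theta$. It can be evaluated exactly at any point of $B$, and only evaluations are counted.

Millar (1988) showed that an i.i.d. sample in an infinite dimensional unit ball eventually misses the shrinking balls about certain points, however fast the sample size grows. For totally bounded $\Theta$ the obstruction becomes quantitative. To come within $2\delta$ of each target with probability $3/4$, a sample needs at least $\frac34e^{H(4\delta)}$ points. We ask when a search that adapts to the values already seen can replace $e^H$ by a power of $H$.

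The answer involves zonoids, which are the limits of sums of centred line segments; cubes and ellipsoids are examples. Let $\zeta(\varepsilon,d)$ be the infimum of the numbers $R\ge1$ for which some zonoid $Z\subset RU$, of dimension at most $d$, satisfies

$$\Theta-\Theta\subset Z+\varepsilon U. \tag{1.1}$$

Let $\lambda(\varepsilon,d)$ be the number of evaluations needed for accuracy $\varepsilon$ by the best adaptive random search working in a subspace of dimension at most $d$. Our main result (Theorem 1) is that, for $0<\varepsilon\le1$ and $R=\zeta(\varepsilon,d)$,

$$\zeta(10\varepsilon,d)\le C\,\lambda(\varepsilon,d)\log^2(2d), \tag{1.2}$$

$$\lambda(9\varepsilon,d+1)\le C\,(R/\varepsilon)^2\,(1+H(\varepsilon))^2\log^2(2R/\varepsilon). \tag{1.3}$$

Here $C$ is an absolute constant, and nothing is assumed about $B$. Thus, when $H$ and $\log d$ are polynomial in $1/\varepsilon$, *a search of polynomial length exists if and only if (1.1) holds with a zonoid of polynomial radius*.

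Three consequences follow, none of which restricts the dimension of the search.

1. In a space of bounded functions with the supremum norm, suppose $D$ grows linearly away from a point $\theta_0\in\Theta$. Then $H(c\delta)$ evaluations, up to logarithmic factors, locate $\theta_0$ to within $2\delta$. For Hölder balls, among other classes, this order is optimal (Theorem 2).
2. In general spaces there is a sharp threshold. If $H(\varepsilon)=O(\varepsilon^{-p})$ with $p\le1$, a polynomial search always exists. For each $p>1$ there is a set with this entropy bound on which every adaptive search needs $\exp(c\delta^{-p})$ evaluations. This matches i.i.d. search except for the constant $c$ (Theorem 3).
3. In $L_q[0,1]$, the cost is bounded by a polynomial in the entropy and $1/\varepsilon$, uniformly in $\Theta$, exactly when $q=1$ or $2\le q\le\infty$ (Corollary 3.1).

Section 2 gives the statistical background and earlier work. Section 3 proves (1.2) and (1.3), and section 4 applies them to funnels. The letters $C,c$ denote positive constants, absolute unless otherwise indicated.

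## 2. Funnels and the statistical background

Minimum distance tests require the computation of

$$\inf_{\theta\in\Theta}n^{1/2}\|\hat P_n-\theta\|, \tag{2.1}$$

where $\hat P_n$ is an empirical measure and the norm is a supremum over a class of sets. Beran and Millar (1987) proposed replacing the infimum by a minimum over random points. For this to work, some of the points must enter the balls of radius of order $n^{-\gamma}$ about the true parameter, usually with $\gamma=1/2$. Millar (1988) calls this family of balls a $\gamma$-funnel.

We use a quantitative form of his requirement that the infimum be determined inside the funnel. For $0<\kappa\le1$, $\delta>0$ and $\theta_0\in\Theta$, it reads

$$D(\theta)-\inf_\Theta D\ \ge\ \kappa\,(\|\theta-\theta_0\|-\delta)\qquad\text{for all }\theta\in\Theta. \tag{2.2}$$

The function $D(\theta)=\|\hat P_n-\theta\|$ satisfies (2.2) with $\kappa=1$ whenever $\|\hat P_n-\theta_0\|\le\delta/2$.

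**Example 2.1.** Let $\Theta$ be any convex family of laws on the unit ball of $\mathbb R^m$ with densities bounded by $b$. Regard these laws as bounded functions on the class of half-spaces. In this example constants depend on $m$ and $b$.

Discretizing normals and offsets splits the half-spaces into $M\le(C/\varepsilon)^m$ cells, on each of which every $\theta$ varies by at most $\varepsilon$. Choose one half-space from each cell. By Hoeffding's inequality, each $\theta$ agrees on these to within $\varepsilon$ with an empirical measure on $C\varepsilon^{-2}\log(2M)$ points. The chosen half-spaces cut $\mathbb R^m$ into at most $CM^m$ pieces, so $H(\varepsilon)\le C\varepsilon^{-2}\log^2(2/\varepsilon)$.

Fix $K$ and a tolerance, and suppose that $n^{1/2}\|\hat P_n-\theta_0\|\le K$ for some $\theta_0\in\Theta$. Theorem 2 then computes (2.1) to that tolerance, with probability at least $3/4$, from $O(n\log^6n)$ evaluations.

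Most earlier bounds for convex minimization from function values are expressed through the dimension $d$. Protasov (1996) uses $O(d^2\log d\,\log(1/\varepsilon))$ values on any convex body. In Euclidean geometry about $d/\varepsilon^2$ suffice (Duchi et al., 2015; Shamir, 2017), and Kerger (2026) and Zhang et al. (2026) give nearly matching lower bounds for exact values. For other norms see Akhavan et al. (2022) and Dorn et al. (2026).

Logarithmic dependence on $d$ is known for sparse gradients (Wang et al., 2018; Qiu and Tong, 2024). It is also known for Euclidean Lipschitz functions on the $\ell_1$ ball (Shamir, 2017), where the zonoid in (1.1) can be taken to be a Euclidean ball. We know of no earlier characterization covering arbitrary convex sets and norms.

The closest relative of (1.2) is the theorem of Andoni, Krauthgamer and Razenshteyn (2018). They show that a norm admitting short sketches embeds in $L_p$ for $p<1$, and in $L_1$ with a logarithmic loss. Their proof uses communication complexity. Ours must handle adaptively chosen, exact real values, and uses exchangeability instead.

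The search behind (1.3) combines exponential weights with two ideas from data streams. One is sampling a coordinate by random rescaling (Andoni, Krauthgamer and Onak, 2011; Jayaram and Woodruff, 2018). The other is the adaptive isolation of a dominant coordinate (Indyk, Price and Woodruff, 2011), which Qiu and Tong applied to sparse gradients.

## 3. Covering a set by a zonoid

A *criterion* is a convex 1-Lipschitz function on $B$. A *search of length* $k$ chooses points $Y_1,\dots,Y_k\in B$ and then a report $\hat\theta\in\Theta$. Each choice is a measurable function of a random seed and of the values $D(Y_t)$ already obtained. Let $\lambda(\varepsilon)$ be the least $k\ge1$ for which some search satisfies

$$P\{D(\hat\theta)\le\inf_\Theta D+\varepsilon\}\ge3/4\quad\text{for every criterion }D.$$

Define $\lambda(\varepsilon,d)$ in the same way, with all $Y_t$ in one nonrandom subspace of dimension at most $d$.

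A *zonoid* is a set $Z=\{E[s\xi]:|s|\le1\}$, where $\xi$ is an integrable random vector in a finite dimensional subspace and $s$ ranges over random variables. It is compact and convex, with support function

$$h_Z(g)=\max_Zg=E|g(\xi)|,\qquad g\in B^*.$$

Its radius is the supremum of $h_Z$ over the dual unit ball $U^*$. Mixing the laws of $\xi$ shows that these support functions form a convex set. Put $\zeta(\varepsilon)=\inf_d\zeta(\varepsilon,d)$.

**Theorem 1.** *Let $\Theta$ be a nonempty, convex, totally bounded subset of the unit ball of a Banach space. Then (1.2) and (1.3) hold for all $0<\varepsilon\le1$ and $d\ge1$.*

**Proof.** We use two propositions, which are needed again in section 4. In the first, the report may lie in any measurable space.

**Proposition 3.1.** *Consider a search of length $k\ge1$ with points in a $d$-dimensional subspace $F$. Let $\mathcal G\subset B^*$ and $\eta>0$. Suppose that for each $g\in\mathcal G$ there are disjoint measurable sets $\Omega_+,\Omega_-$ with the following property: whenever $D=\pm g+W$, with $W\in B^*$ and $\|W\|\le\eta$, the report lies in $\Omega_\pm$ with probability at least $3/4$. Then some zonoid $Z\subset F$, of radius at most $Ck\eta^{-1}\log^2(2d)$, has $h_Z\ge1$ on $\mathcal G$.*

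**Proposition 3.2.** *Let $J:\ell_\infty^M\to B$ be linear with $\|J\|\le R$, and let $0<\varepsilon\le R$ and $0<\omega\le1/4$. Suppose that $y\in B$, $\theta_1,\dots,\theta_N\in\Theta$ and $u_1,\dots,u_N\in[-1,1]^M$ satisfy $\|\theta_j-y-Ju_j\|\le\varepsilon$. Then some search with points in $y+J(\mathbb R^M)$, of length at most*

$$C(R/\varepsilon)^2\log(N/\omega)\,\log(2R/\varepsilon)\,\log\log(16M),$$

*achieves $D(\hat\theta)\le\min_jD(\theta_j)+4\varepsilon$ with probability at least $1-\omega$, for every criterion $D$.*

The second rests on a lemma, proved at the end of the section.

**Lemma 3.1.** *Let $0<\tau<1/2$. A randomized procedure, using at most $C\log(1/\tau)\log\log(16M)$ adaptively chosen inner products of an unknown nonzero $g\in\mathbb R^M$, returns $\hat g\in\{0,\pm e_1,\dots,\pm e_M\}$ with $\big\|E\hat g-g/\|g\|_1\big\|_1\le2\tau$.*

Steps 1–4 prove Proposition 3.1, steps 5–6 prove Proposition 3.2, and step 7 deduces the theorem.

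**Step 1: running the search on noise.**

Choose a finite set $\mathcal N\subset U^*$ whose restrictions to $F$ form a $\frac12$-net of the dual ball of $F$. Every zonoid in $F$ has radius at most $2\max_{\mathcal N}h_Z$. Fix a probability $\alpha$ on $\mathcal N$.

By Auerbach's lemma there are $f_1,\dots,f_d\in U^*$ with $\|v\|\le\sum_l|f_l(v)|$ on $F$. Put $I=\lceil2\log_2(2d)\rceil$ and $b=\eta/(15(I+1))$, and define

$$W=\frac bd\sum_{l=1}^dw_lf_l+\sum_{i=0}^{I-1}\frac b{2^i}\sum_{j=1}^{2^i}w_{ij}a_{ij}.$$

Here the $w$'s are standard normal, the $a_{ij}$ have law $\alpha$, and all are independent of each other and of the seed. Since $E\|W\|\le\eta/15$, we have $P\{\|W\|>\eta\}\le1/15$.

Let $Q(v)$ be the variance of $W(v)$ given the $a_{ij}$. Then $Q(v)\ge b^2d^{-3}\|v\|^2$ on $F$. Apply the Gram–Schmidt process for $Q$ to the search points, obtaining $v_1,\dots,v_k$; put $v_t=0$ if $Y_t$ is in the span of its predecessors. With $V$ the span of the search points, set

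$$\Lambda(g)^2=\sum_tg(v_t)^2=\sup_{v\in V}\frac{g(v)^2}{Q(v)},$$

where $0/0=0$. Thus $b\Lambda\le d^{3/2}\le2^I$ on $U^*$.

Write $P_g$ for the law of the run on $D=W+g$. Condition on the $a_{ij}$ and the seed. Then $v_t$ is a function of the first $t-1$ values, and is $Q$-orthogonal to the earlier points. So, if $v_t\ne0$, the conditional law of $D(v_t)$ given those values is $N(g(v_t),1)$. The likelihood ratio of the first $t$ values, for $P_g$ against $P_0$, is therefore

$$\exp\Big\{\sum_{u\le t}g(v_u)D(v_u)-\tfrac12\sum_{u\le t}g(v_u)^2\Big\}. \tag{3.1}$$

**Step 2: $\Lambda$ is large on $\mathcal G$.**

Let $g\in\mathcal G$. Under $P_{\pm g}$ the report lies in $\Omega_\pm$ with probability at least $\frac34\cdot\frac{14}{15}=0.7$. One of the two sets has $P_0$-probability at most $1/2$. Since $\Lambda(-g)=\Lambda(g)$, we may suppose it is $\Omega_+$.

Put $S=\sum_tg(v_t)D(v_t)$. On $\{\Lambda(g)\le0.1\}$ this sum agrees with the $P_0$-martingale obtained by stopping just before the predictable sum of squares exceeds $0.01$. Hence $E_0[|S|;\Lambda(g)\le0.1]\le0.1$. By (3.1) and $e^x\ge1+x$,

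$$0.3\ \ge\ P_g\{\hat\theta\notin\Omega_+\}\ \ge\ 0.5-P_0\{\Lambda(g)>0.1\}-0.1-0.005.$$

It follows that

$$E_0\Lambda(g)\ge0.009,\qquad g\in\mathcal G. \tag{3.2}$$

**Step 3: $\Lambda$ is small at a fresh sample from $\alpha$.**

Let $a$ have law $\alpha$, independently of everything else. Fix $i<I$ and put $\sigma=b2^{-i}$. Let $P'$ describe the run on $W+\sigma wa$, where $w$ is a new standard normal variable. We continue to define $v_t$ by the form $Q$.

The quantity $s_t=\sigma^2\sum_{u\le t}a(v_u)^2$ is determined by $a$, the $a_{ij}$, the seed and the first $t-1$ values. Integrate (3.1) over $w$, using the symmetry of $w$ and $\cosh\ge1$. This shows that the likelihood ratio of the first $t$ values, for $P'$ against $P_0$, is at least

$$E_w e^{-w^2s_t/2}=(1+s_t)^{-1/2}.$$

Apply this bound at time $t-1$ to the event $\{s_{t-1}<1\le s_t\}$, and sum over $t$. The result is

$$P_0\{s_k\ge1\}\le\sqrt2\,P'\{s_k\ge1\}.$$

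Under $P'$, level $i$ of the noise has $2^i+1$ exchangeable terms. Put $Q'=Q+\sigma^2a^2$ and

$$\ell(f)=\sup_{v\in V}\sigma^2f(v)^2/Q'(v).$$

Expansion in a $Q'$-orthonormal basis of $V$ gives $\ell(a)+\sum_j\ell(a_{ij})\le k$. Both $V$ and $Q'$ are symmetric functions of the $2^i+1$ terms, so $E'\ell(a)\le k2^{-i}$. Also $\ell(a)=s_k/(1+s_k)$. Markov's inequality now gives

$$P_0\{b\Lambda(a)\ge2^i\}=P_0\{s_k\ge1\}\le3k2^{-i}.$$

Since $b\Lambda(a)\le1+\sum_{i<I}2^i1\{b\Lambda(a)\ge2^i\}$, we conclude that

$$\int E_0\Lambda(a)\,\alpha(da)\le(1+3kI)/b. \tag{3.3}$$

**Step 4: construction of the zonoid.**

Under $P_0$ let $\xi=\sum_t\gamma_tv_t$, with new independent standard normal $\gamma_t$. Then $E|g(\xi)|=\sqrt{2/\pi}\,E_0\Lambda(g)$. By (3.2) and (3.3), a constant multiple of $\xi$ generates a zonoid in $F$ with

$$h_Z\ge1\text{ on }\mathcal G,\qquad\int h_Z\,d\alpha\le R_0:=Ck\eta^{-1}\log^2(2d).$$

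The vectors $(h_Z(a))_{a\in\mathcal N}$, as $Z$ ranges over all zonoids in $F$ with $h_Z\ge1$ on $\mathcal G$, form a convex set. If this set missed $\{x:\max_ax_a<2R_0\}$, a separating hyperplane would give an $\alpha$ contradicting the last display. Hence one such zonoid has radius at most $4R_0$. This proves Proposition 3.1.

**Step 5: a random descent direction.**

In the setting of Proposition 3.2 let $f(u)=D(y+Ju)$. This function is convex and $R$-Lipschitz for the supremum norm. Let $u^*$ minimize $f$ among the $u_j$. Call $x\in[-1,1]^M$ *bad* if $f(x)>f(u^*)+2\varepsilon$.

Given $x$, draw $x'$ uniformly from $x+[-\rho,\rho]^M$, where $\rho=\varepsilon/(2R)$. Almost surely $g=\nabla f(x')$ exists, and $\|g\|_1\le R$. If $x$ is bad, then

$$\langle g,x-u^*\rangle\ge f(x)-f(u^*)-2R\rho\ge\varepsilon,\qquad\text{so }\|g\|_1\ge\varepsilon/2. \tag{3.4}$$

For $h>0$ put

$$\Delta=h^{-1}\sum_i\big[f(x'+he_i)+f(x'-he_i)-2f(x')\big].$$

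Integration along each coordinate gives $E\Delta\le MRh/\rho$. The function $v\mapsto[f(x'+hv)-f(x')]/h-\langle g,v\rangle$ is nonnegative and convex. On the $\ell_1$ unit ball it is largest at a vertex, and so is at most $\Delta$. Consequently, for any Euclidean unit vector $v$, the difference quotient with step $h/\sqrt M$ is within $\sqrt M\Delta$ of $\langle g,v\rangle$.

Run the procedure of Lemma 3.1 with $\tau=\varepsilon/(16R)$, and let $q$ be its number of queries. Orthonormalize the queries as they arrive. For each new unit direction, use the difference quotient plus an independent $N(0,\beta^2)$ variable, and answer the original query by linearity.

If the quotients were exact, these answers would have the law of exact answers for $g+\beta\Gamma$, with $\Gamma$ standard normal in $\mathbb R^M$. Given $x'$, coupling the answers one at a time shows that the errors change this law by at most $q\sqrt M\Delta/\beta$ in total variation.

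When $x$ is bad, the $\ell_1$-normalizations of $g$ and $g+\beta\Gamma$ are at expected $\ell_1$ distance at most $4\beta M/\varepsilon$. By (3.4), the output $\hat g$ then satisfies

$$E\langle\hat g,x-u^*\rangle\ge\frac\varepsilon R-2\Big(2\tau+\frac{4\beta M}\varepsilon+\frac{2qM^{3/2}Rh}{\rho\beta}\Big)\ge\frac\varepsilon{2R}. \tag{3.5}$$

The last inequality holds if first $\beta$ and then $h$ are chosen small enough, in terms of $M,R,\varepsilon$ only.

**Step 6: exponential weights.**

Take $n=\lceil128(R/\varepsilon)^2\log(N/\omega)\rceil$ rounds. In round $t$, let $p_t$ be the exponential weights distribution on $\{1,\dots,N\}$, and put $x_t=\sum_jp_t(j)u_j$. Evaluate $f(x_t)$, obtain $\hat g_t$ from step 5, and give index $j$ the loss $\langle\hat g_t,u_j\rangle\in[-1,1]$. The standard regret bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives, on every sample path,

$$\sum_{t\le n}\langle\hat g_t,x_t-u^*\rangle\le\sqrt{2n\log N}\le n\varepsilon/(4R).$$

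If every $x_t$ is bad, (3.5) shows that this sum falls short of the sum of its conditional means by at least $n\varepsilon/(4R)$. The terms lie in $[-2,2]$. By the Azuma–Hoeffding inequality, such a shortfall has probability at most $\exp\{-n\varepsilon^2/(128R^2)\}\le\omega$.

Choose $t$ to minimize $f(x_t)$, and report $\hat\theta=\sum_jp_t(j)\theta_j\in\Theta$. Outside the exceptional event,

$$D(\hat\theta)\le f(x_t)+\varepsilon\le f(u^*)+3\varepsilon\le\min_jD(\theta_j)+4\varepsilon.$$

Each round uses at most $q+2$ evaluations. This proves Proposition 3.2.

**Step 7: proof of (1.2) and (1.3).**

Take a search of length $\lambda(\varepsilon,d)$ with accuracy $\varepsilon$. Write $w(g)=\sup_{\Theta-\Theta}g$, and put

$$\mathcal G=\{g:\|g\|\le\tfrac12,\ w(g)=5\varepsilon\},\qquad\eta=\varepsilon/2.$$

If $g\in\mathcal G$ and $\|W\|\le\eta$, then $\pm g+W$ is a criterion. A successful report for it minimizes $\pm g$ on $\Theta$ to within $2\varepsilon$. No point does this for both signs, since $w(g)>4\varepsilon$. Proposition 3.1 therefore supplies a zonoid $Z_0$.

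Put $Z=5\varepsilon Z_0$. If $g\in U^*$ and $w(g)\ge10\varepsilon$, then $5\varepsilon g/w(g)\in\mathcal G$, so $h_Z(g)\ge w(g)$. Thus $w\le h_Z+10\varepsilon$ on $U^*$. By the Hahn–Banach theorem, $\Theta-\Theta\subset Z+10\varepsilon U$. This proves (1.2).

For (1.3), take a zonoid of dimension at most $d$ and radius at most $2R$ satisfying (1.1). Take also an $\varepsilon$-net $\theta_1,\dots,\theta_N$ with $N=e^{H(\varepsilon)}$. Each $\theta_j-\theta_1$ is within $\varepsilon$ of some $E[s_j\xi]$ with $|s_j|\le1$. Rounding $s_j$ towards zero to a multiple of $\varepsilon/(2R)$ moves this vector by at most $\varepsilon$.

The rounded variables generate a partition of the probability space into events $A_1,\dots,A_M$, with $M\le(4R/\varepsilon+1)^N$. The map $Ju=\sum_iu_iE[\xi1_{A_i}]$ has norm at most $2R$. Apply Proposition 3.2 with $y=\theta_1$ and $\omega=1/4$, and with $2\varepsilon,2R$ in place of $\varepsilon,R$. The accuracy is $9\varepsilon$. Since $\log\log(16M)\le C(1+H(\varepsilon))\log(2R/\varepsilon)$, the length is bounded as in (1.3). ∎

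**Corollary 3.1.** *Let $B=L_q[0,1]$, $1\le q\le\infty$. There are constants $C,c$ such that*

$$\lambda(\varepsilon)\le C\big[(1+H(c\varepsilon))/\varepsilon\big]^C$$

*for all nonempty, convex, totally bounded $\Theta\subset U$ and all $0<\varepsilon\le1$, if and only if $q=1$ or $q\ge2$.*

**Proof.** Let $q'$ be the conjugate exponent. For $q\ge2$ the unit ball of $\ell_q^d$ is a zonoid. It is a cube if $q=\infty$; otherwise take $\xi$ with i.i.d. symmetric $q'$-stable coordinates. Approximating an $\varepsilon$-net by simple functions gives $\zeta(4\varepsilon)\le4$, and (1.3) applies.

Let $q=1$. Starting from $u_0=0$, choose $x_n\in\Theta-\Theta$ with $\|(|x_n|-u_{n-1})_+\|>\varepsilon$ for as long as possible, and put $u_n=\max_{j\le n}|x_j|$. With independent random signs, $X=n^{-1}\sum_j\pm x_j$ lies in $\Theta-\Theta$. For every $y$,

$$E\|X-y\|\ge E\|X\|\ge\|u_n\|/n\ge\varepsilon.$$

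The bounded differences inequality gives $P\{\|X-y\|\le\varepsilon/2\}\le e^{-n\varepsilon^2/32}$. Since $e^{2H(\varepsilon/4)}$ balls of radius $\varepsilon/2$ cover $\Theta-\Theta$, the construction stops at some $n\le64H(\varepsilon/4)/\varepsilon^2$. At that point $\Theta-\Theta\subset[-u_n,u_n]+\varepsilon U$.

Now apply a conditional expectation on a finite partition that moves each point of $\Theta-\Theta$ by at most $\varepsilon$. It maps $[-u_n,u_n]$ into a box of radius at most $2n$. So $\zeta(2\varepsilon)\le1+2n$, and (1.3) applies again.

Finally let $1<q<2$. Take for $\Theta$ the $\ell_1$ unit ball in a copy of $\ell_q^N$ complemented by a projection of norm one. Composing criteria with the projection reduces any search to one in $\ell_q^N$. Approximation by averages of signed unit vectors (Maurey's argument) gives $H(\varepsilon)\le C_{q,\varepsilon}\log(2N)$.

If (1.1) holds with $\varepsilon=1$, then $E|\xi_i|\ge1$ for all $i$. Average $h_Z$ over the unit functionals $N^{-1/q'}(\pm1,\dots,\pm1)$. By Khinchine's inequality, the radius of $Z$ is at least $cN^{1/2-1/q'}$. By (1.2), $\lambda(1/10)$ grows at least as a positive power of $N$. ∎

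**Proof of Lemma 3.1.** The procedure will be invariant under positive scaling, so assume $\|g\|_1=1$. A *batch* consists of $M$ independent pairs $(i_j,t_j)$, uniform on $\{1,\dots,M\}\times[-1,1]$. Put $z_j=g_{i_j}/t_j$. Any linear form in the $z_j$ costs one inner product with $g$.

For $|y|\ge1$, the density of $(i_j,z_j)$ at $(i,y)$ is $|g_i|/(2My^2)$. Hence, given all the $z$'s,

$$\operatorname{sign}(z_jt_j)\,e_{i_j}\ \text{ has conditional mean }g\text{ whenever }|z_j|\ge1. \tag{3.6}$$

It remains to find such an index using only the $z$'s and auxiliary randomness.

We have $P\{|z_j|\ge y\}=1/(My)$ for $y\ge1$, and $E[z_j^2;|z_j|<1]\le1/M$. Any given $M-1$ entries are all below 1 in modulus with probability at least $1/e$. Conditionally on this, their squares sum to at most 4 with probability at least $3/4$. So, for $K\ge1$, with probability at least $1/(8K)$ some index $j^*$ has

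$$|z_{j^*}|\ge2K,\qquad\sum_{j\ne j^*}z_j^2\le4. \tag{3.7}$$

We isolate $j^*$ by the method of Indyk, Price and Woodruff. Suppose $j^*\in S$ and $z_{j^*}^2\ge K^2\sum_{S\setminus j^*}z_j^2$. Draw independent random signs $\sigma_j$ and independent labels $u_j$ uniform on $[0,1]$. Obtain

$$a=\sum_S\sigma_jz_j,\qquad b=\sum_S\sigma_ju_jz_j,$$

and keep those $j\in S$ for which $|b-u_ja|\le K^{-1/2}|a|$.

By Chebyshev's inequality, except with probability $8/K$ we have $|a|\ge|z_{j^*}|/2$ and $|b-u_{j^*}a|\le K^{-1/2}|z_{j^*}|/2$. Then $j^*$ is kept, and every kept index satisfies $|u_j-u_{j^*}|\le2K^{-1/2}$. For each $j\ne j^*$ the latter event has probability at most $4K^{-1/2}$.

By Markov's inequality, with total failure probability at most $16K^{-1/4}$, both the number of other indices and their sum of squares are multiplied by at most $K^{-1/4}$. The hypothesis then holds with $K^{9/8}$ in place of $K$.

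Start from an absolute constant $K$ so large that the failure probabilities of all rounds sum to at most $1/2$. After $C\log\log(16M)$ successful rounds, only $j^*$ remains. Let each batch nominate its least surviving index, or index 1 if none survives, and obtain the corresponding $z$.

Use $C\log(1/\tau)$ independent batches, select the nominee with the largest $|z|$, and return the vector in (3.6). By (3.7), the selected entry has modulus at least 1 with probability at least $1-\tau$. The selection depends only on the $z$'s and the auxiliary variables, so (3.6) proves the lemma. ∎

## 4. The cost of entering a funnel

First let $B=\ell_\infty(T)$, the bounded functions on an arbitrary set $T$. Let $M(\varepsilon)$ be the least number of cells in a partition of $T$ such that every $\theta\in\Theta$ varies by at most $\varepsilon$ on each cell.

**Theorem 2.** *Let $\Theta$ be a nonempty, convex, totally bounded subset of the unit ball of $\ell_\infty(T)$.*

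*(a) Let $0<\kappa\le1$, $0<\delta\le2$ and $0<\varepsilon\le\min(1,\kappa\delta)$. There is a search of length at most*

$$C(\delta/\varepsilon)^2\,(1+H(c\varepsilon))\,\log^4\frac{2+H(c\varepsilon)}\varepsilon$$

*with the following property. For every criterion satisfying (2.2), with probability at least $3/4$,*

$$D(\hat\theta)\le\inf_\Theta D+\varepsilon\quad\text{and}\quad\|\hat\theta-\theta_0\|\le2\delta.$$

*For $\delta=2$, every criterion satisfies (2.2).*

*(b) Let $0<\delta\le1$. Suppose a search has $P\{\|\hat\theta-\theta_0\|\le2\delta\}\ge3/4$ whenever (2.2) holds with $\kappa=1$. Then its length is at least*

$$\frac{H(4\delta)-1}{\log(10M(\delta/8)/\delta)}.$$

In particular, suppose $H(\varepsilon)\asymp\varepsilon^{-p}$ and $M(\varepsilon)$ is polynomial in $1/\varepsilon$, as for a Hölder ball on a cube. For fixed $\kappa$, the least search length that enters a $\gamma$-funnel is then $n^{\gamma p}$, up to logarithmic factors. An i.i.d. sample needs $\exp(cn^{\gamma p})$ points.

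**Proof.** We use the following lemma, proved at the end of the section.

**Lemma 4.1.** *For $0<\varepsilon\le1$, $\log M(\varepsilon)\le C(1+H(c\varepsilon))^3\log^2(2/\varepsilon)$.*

**Step 1: halving the distance.**

Suppose we hold $y\in\Theta$ with $\|y-\theta_0\|\le r$, where $r\ge4\delta$. By (2.2), the convex set $\Theta'=\Theta\cap(y+2rU)$ contains every point of $\Theta$ at which $D\le\inf_\Theta D+\kappa\delta$. So $D$ has the same infimum on $\Theta'$ as on $\Theta$.

Put $\varepsilon'=\varepsilon r/(20\delta)\ge\varepsilon/5$. The set $\Theta'$ has an $\varepsilon'$-net of at most $e^{H(\varepsilon/10)}$ points. Let $T_1,\dots,T_M$ be a partition attaining $M(\varepsilon/10)$, and put $Ju=2r\sum_iu_i1_{T_i}$. Every point of $\Theta'$ is within $\varepsilon'$ of $y+J([-1,1]^M)$.

Apply Proposition 3.2 with $R=2r$ and with $\varepsilon'$ in place of $\varepsilon$; note that $R/\varepsilon'=40\delta/\varepsilon$. With probability at least $1-\omega$ it returns $y'\in\Theta$ with

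$$D(y')\le\inf_\Theta D+\varepsilon r/(4\delta).$$

By (2.2), $\|y'-\theta_0\|\le\delta+r/4\le r/2$.

Start from any $y\in\Theta$ and $r=2^K\delta$, where $K\ge2$ is the least integer for which $r\ge2$. Halve $r$ repeatedly, ending with the stage $r=4\delta$, and take $\omega=1/(4K)$ at each stage. The last stage has accuracy $\varepsilon$. Summing the lengths and using Lemma 4.1 proves (a).

**Step 2: the lower bound.**

Choose a point $t_i$ in each cell of a partition attaining $M=M(\delta/8)$. Given $\theta_0$, let $a_i$ be a multiple of $\delta/4$ nearest to $\theta_0(t_i)$, and put $D(y)=\max_i|y(t_i)-a_i|$. Then $D(\theta_0)\le\delta/8$, and $D(\theta)\ge\|\theta-\theta_0\|-3\delta/8$ on $\Theta$. So (2.2) holds with $\kappa=1$.

At any fixed point these criteria take at most $10M/\delta$ different values. For a fixed seed, a search of length $k$ therefore has at most $(10M/\delta)^k$ possible reports. But $\Theta$ contains $e^{H(4\delta)}$ points at mutual distances exceeding $4\delta$, and each report is within $2\delta$ of at most one of them. Hence $(10M/\delta)^k\ge\frac34e^{H(4\delta)}$, which proves (b). ∎

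In a general Banach space, entropy alone guarantees a polynomial search only up to the exponent one.

**Theorem 3.** *(a) Let $0<p\le1$. Let $\Theta$ be a nonempty convex subset of the unit ball of any Banach space, with $H(\varepsilon)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$. Then, in the same range of $\varepsilon$,*

$$\lambda(\varepsilon)\le C_A\,\varepsilon^{-6}\log^2(2/\varepsilon).$$

*(b) Let $p>1$. There are a closed subspace $B$ of $c_0$ and a compact convex $\Theta\subset U$, with $H(\varepsilon)\le C_p\varepsilon^{-p}$, for which the following holds for all small $\delta$. Any search that has $P\{\|\hat\theta-\theta_0\|\le2\delta\}\ge3/4$ whenever (2.2) holds with $\kappa=1/16$ has length at least $\exp(c_p\delta^{-p})$. In particular, $\lambda(\delta/16)\ge\exp(c_p\delta^{-p})$.*

**Proof.** Part (b) uses a finite dimensional example, constructed at the end of the section. Write $B_1^N$ for the $\ell_1$ unit ball of $\mathbb R^N$.

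**Lemma 4.2.** *Let $0<\beta\le1/5$. For all large $N$ there is a norm on $\mathbb R^N$, given by a finite maximum of moduli of linear forms, with $\|x\|_\infty\le\|x\|\le\|x\|_1$ and the following properties.*

*(i) The $\varepsilon$-entropy of $B_1^N$ is at most $C\varepsilon^{-1-5\beta}\log N$ for $0<\varepsilon\le1$.*

*(ii) Every zonoid with $E|\xi_i|\ge1$ for all $i$ has radius at least $N^{\beta/2}/4$.*

**Step 1: an ellipsoid when $p\le1$.**

Let $x_1,\dots,x_n\in\Theta-\Theta$ and $g_1,\dots,g_n\in U^*$. The image of $\Theta-\Theta$ under $(g_1,\dots,g_n)$ contains a cross-polytope of volume $2^n|\det(g_i(x_j))|/n!$. This image is covered by $e^{2H(1/n)}\le e^{2An}$ cubes of side $4/n$. Hence

$$|\det(g_i(x_j))|^{1/n}\le2e^{2A}. \tag{4.1}$$

We use a theorem of Matoušek, Nikolov and Talwar (2020). Suppose a matrix has $m$ columns and that, for every $n$, all its $n\times n$ minors have modulus at most $L^n$. Then its columns lie in a centred ellipsoid contained in the cube of half-side $CL\log(2m)$.

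Let the $x_j$ now be all differences of points of a minimal $\varepsilon$-net, and let $F$ be their span. Choose finitely many $g_i\in U^*$ with $\max_i|g_i(x)|\ge\|x\|/2$ on $F$. By (4.1) the theorem applies to the matrix $(g_i(x_j))$. Pulling the ellipsoid back to $F$ gives an ellipsoid of radius at most $C_A(1+H(\varepsilon))$ containing every $x_j$.

Ellipsoids are zonoids, generated by Gaussian vectors. Thus $\zeta(2\varepsilon)\le C_A/\varepsilon$, and (1.3) proves (a).

**Step 2: the set when $p>1$.**

Choose $0<\beta\le1/5$ with $p_0=1+5\beta<p$. For all large $m$, let $X_m$ be the space of Lemma 4.2 with $N_m=\lceil\exp(2^{mp})\rceil$. Let $B$ be the $c_0$-sum of these spaces; it is isometric to a closed subspace of $c_0$. Put

$$\Theta=\prod_m2^{-m}B_1^{N_m}.$$

This set is compact and convex, and

$$H(\varepsilon)\le C\sum_{2^{-m}>\varepsilon}(2^m\varepsilon)^{-p_0}2^{mp}\le C_p\varepsilon^{-p}.$$

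**Step 3: the criteria.**

Let $m$ be the largest integer with $2^{-m}>2\delta$. For a coordinate functional $e_i^*$ of $X_m$, and $W\in X_m^*$ with $\|W\|\le1/8$, consider the criteria

$$D(x)=\tfrac12\Big[(\pm\tfrac12e_i^*+W)(x^{(m)})+\max_{m'\ne m}\|x^{(m')}\|\Big].$$

For $y\in B_1^{N_m}$ we have $\|y\pm e_i\|\le2(1\pm y_i)$. With $\theta_0=\mp2^{-m}e_i$, it follows that

$$D(\theta)-D(\theta_0)\ge\|\theta-\theta_0\|/16\quad\text{on }\Theta.$$

So (2.2) holds with $\kappa=1/16$. The balls of radius $2\delta$ about the two choices of $\theta_0$ are disjoint.

One evaluation of $D$ can be simulated by one evaluation of $\pm\frac12e_i^*+W$ in $X_m$. Thus Proposition 3.1 applies in $X_m$, with $\mathcal G=\{\frac12e_i^*:i\le N_m\}$ and $\eta=1/8$. Combined with Lemma 4.2(ii), it shows that the length $k$ satisfies

$$N_m^{\beta/2}\le Ck\log^2(2N_m).$$

Since $2^m\ge1/(4\delta)$, this proves (b). ∎

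**Proof of Lemma 4.1.** Take a minimal $\varepsilon/4$-net $\theta_1,\dots,\theta_N$, and consider the functions $j\mapsto\theta_j(t)$, $t\in T$. Call a set of indices *shattered* if there are levels $b_j$ such that, for every choice of signs on that set, some $t$ satisfies $\pm(\theta_j(t)-b_j)\ge c\varepsilon$ throughout the set. Let $v$ be the largest size of a shattered set.

By the covering bound of Alon et al. (1997; see also Anthony and Bartlett, 1999, Theorem 12.8), for a suitable absolute $c$ these functions have a uniform $\varepsilon/4$-cover whose log-cardinality is at most $C(1+v)\log^2(2N/\varepsilon)$. Such a cover partitions $T$ into cells on which every $\theta\in\Theta$ varies by at most $\varepsilon$.

It remains to bound $v$. For subsets $S,S'$ of a shattered set, evaluation at two opposite sign patterns gives

$$\Big\|\sum_S\theta_j-\sum_{S'}\theta_j\Big\|\ge c\varepsilon\,|S\triangle S'|.$$

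For large $v$, the Varshamov–Gilbert bound supplies $e^{cv}$ subsets of equal size with pairwise symmetric differences at least $v/8$. The corresponding averages lie in $\Theta$ and are $c\varepsilon/8$ apart. Hence $v\le C(1+H(c'\varepsilon))$ for an absolute $c'>0$, and the lemma follows. ∎

**Proof of Lemma 4.2.** Put $\Delta=N^\beta$, $\rho=\Delta/N$ and $M=\lceil N^{9/8}\rceil$. Let $G$ be an $M\times N$ matrix with independent entries, equal to $1$ and to $-1$ with probability $\rho/2$ each, and otherwise zero. With probability tending to one, $G$ has three properties.

First, every row has at most $2\Delta$ nonzero entries, by Chernoff's bound.

Second, any submatrix whose rows and columns together number $s$, with $1\le s\le N^{1/4}$, has fewer than $3s$ nonzero entries. Indeed the probability of failure is at most

$$\sum_s(M+N)^s\binom{s^2}{3s}\rho^{3s}\le\sum_{s\ge1}(3N^{-3/8})^s.$$

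Third,

$$M^{-1}\|Gx\|_1\ge\tfrac14\sqrt\Delta\,\|x\|_1/N\quad\text{for all }x. \tag{4.2}$$

To see this, let $g$ be a row, with support $S$. The inequalities of Khinchine, Cauchy–Schwarz and Jensen give

$$E|\langle g,x\rangle|\ge2^{-1/2}E\sum_{i\in S}\frac{|x_i|}{\sqrt{|S|}}\ge\frac{\rho\|x\|_1}{\sqrt{2(1+\Delta)}}\ge\frac{\sqrt\Delta\,\|x\|_1}{2N}.$$

Write $g_1,\dots,g_M$ for the rows. By symmetrization, contraction and Bernstein's inequality,

$$E\sup_{\|x\|_1\le1}\Big|M^{-1}\|Gx\|_1-E|\langle g,x\rangle|\Big|\le\frac4ME\Big\|\sum_jg_j\Big\|_\infty\le C\sqrt{\frac{\rho\log N}M}.$$

The right side is $o(\sqrt\Delta/N)$, which gives (4.2).

Fix a matrix with all three properties, and set $\|x\|=\max(\|x\|_\infty,\|Gx\|_\infty)$. The rows of $G$ lie in the dual unit ball. So any zonoid has radius at least $M^{-1}E\|G\xi\|_1$, and (4.2) proves (ii).

For (i), suppose first that $N^{-1/5}\le\varepsilon\le1$. Write $x\in B_1^N$ as $x'+x''$, where $x'$ is obtained by rounding each coordinate towards zero to a multiple of $\varepsilon/12$. There are at most $(2N+1)^{12/\varepsilon}$ choices of $x'$, while $\|x''\|_1\le1$ and $\|x''\|_\infty\le\varepsilon/12$.

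We claim that fewer than $s=\lceil10/\varepsilon\rceil$ entries of $Gx''$ exceed $\varepsilon$ in modulus. Otherwise take $s$ such rows; for large $N$ we have $2s\le N^{1/4}$. By the second property, fewer than $s$ columns have six or more nonzero entries in these rows. By the same property, those columns hold fewer than $6s$ such entries in all. Summing over the $s$ rows gives

$$s\varepsilon<5+6s\varepsilon/12,$$

which contradicts $s\ge10/\varepsilon$.

Describe $x$ by $x'$, together with the positions of the large entries of $Gx''$ and their values rounded to multiples of $\varepsilon$. There are at most $\exp(C\varepsilon^{-1}\log N)$ descriptions, and points with the same description are within $2\varepsilon$ of each other.

If $\varepsilon<N^{-1/5}$, round instead to multiples of $\varepsilon/(2\Delta)$. By the first property this gives an $\varepsilon$-net of size at most $(2N+1)^{2\Delta/\varepsilon}$. Since $\Delta\le\varepsilon^{-5\beta}$ in this range, (i) follows. ∎

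**Remarks 4.1.** (a) Regard the set of Theorem 3(b) as a subset of $\ell_\infty$. Every criterion on $B$ extends to a criterion on $\ell_\infty$, by infimal convolution with the norm. Theorem 2 then enters the funnel with $\delta^{-p}$ evaluations, up to logarithmic factors. A search confined to $\Theta$, or even to its closed span, needs $\exp(c_p\delta^{-p})$. Evaluating the criterion outside the model can therefore save an exponential factor.

(b) The bounds count exact evaluations. The search of Proposition 3.2 keeps a weight for each point of a net, so its arithmetic is not claimed to be polynomial. Convexity and total boundedness of $\Theta$ are assumed throughout, so the full elliptical model of Millar's Example 2.1 is not covered.

(c) We do not know whether the factor $\log^2(2d)$ can be removed from (1.2). It is harmless for searches that read few bits. A search of length $k$ that reads $b$ bits in all, from its seed and from the values, has at most $k2^b$ possible points. For such a search, $\log d\le b+\log k$.
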